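# The optimal smoothness of translation-equivariant representations of random multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garrido, Pérez-Aros and Vilches showed that every measurable multifunction with nonempty closed convex values in a separable Banach space $X$ is the set of minimizers of a $C^\infty$ convex normal integrand. We determine how much smoothness remains when translated sets must receive translated functions. Such a convex integrand can always be found with locally $\alpha$-Hölder derivative if and only if $X$ is $(1+\alpha)$-smoothable, of class $C^2$ if and only if $X$ is $2$-smoothable, and of class $C^3$ if and only if $\dim X<\infty$. For nonconvex values in an infinite-dimensional separable Hilbert space the limit is $C^{1,1}$: some stationary random closed set is the zero set of no stationary $C^2$ random function. We close with a convex example in Wiener space.

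## 1 Introduction

A constraint set is often handled through a function that vanishes exactly on it. In a Hilbert space the usual choice for a closed convex set is the squared distance. It depends measurably on the set and moves with the set under translations, but in general it is only of class $C^{1,1}$. Azagra and Ferrera [1] showed that a $C^\infty$ convex function is available in every separable Banach space. Garrido, Pérez-Aros and Vilches [8, Theorem 3.2, Corollaries 3.4 and 3.5] made this choice measurable, and extended it to closed subsets of Hilbert space and to multifunctions with a Hilbert parameter.

Their construction does not commute with translations. This matters when the randomness has a symmetry: a stationary constraint should have a stationary penalty, and a constraint on a Gaussian path should be penalized by a function of that path. For convex sets, the axiom of choice gives a $C^\infty$ choice that does commute with translations (Remark 3.2). It is therefore natural to ask whether the measurable choice of [8] can be improved in this way.

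We show that it cannot in any infinite-dimensional space, and we find the best possible smoothness (Theorem 3.1). Unlike the results of [1, 8], the answer depends on the geometry of the space. For convex sets and convex integrands it gives the following.

| Space | Always possible | Not always possible |
|---|---|---|
| $\mathbb R^d$ | $C^\infty$ | |
| $\ell_p$, $L_p[0,1]$, $2\le p<\infty$ | $C^2$ | $C^{2,\alpha}_{\rm loc}$, $\alpha>0$ |
| $\ell_p$, $L_p[0,1]$, $1<p<2$ | $C^{1,p-1}$ | $C^{1,\alpha}_{\rm loc}$, $\alpha>p-1$ |
| $\ell_1$, $L_1[0,1]$, $C[0,1]$ | Lipschitz | $C^1$ |

The closest obstructions we know are those of Wells [13] and Nemirovskii and Semenov [10], who showed that functions with uniformly continuous second derivative do not suffice for uniform separation and approximation in Hilbert space. We borrow their idea of accumulating many small moves in different coordinates. Our lower bounds, however, assume no uniform derivative estimate and no growth away from the set, and each single value of our convex examples has a $C^\infty$ representation. Measurable equivariant versions of classical existence theorems on $\mathbb R^d$ and $\mathbb C$ have been studied by Slutsky, Sodin and Wennman [12].

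Section 2 collects the tools. Section 3 proves the classification for convex values. Section 4 treats closed values and multifunctions with a Hilbert parameter, and Section 5 gives the Gaussian example.

## 2 Mathematical preliminaries

Throughout, $X$ is a real separable Banach space, $H$ is a real separable Hilbert space, and $(\Omega,\mathcal A,\mu)$ is a complete $\sigma$-finite measure space. Derivatives are Fréchet derivatives, and $t^\pm=\max\{\pm t,0\}$.

A multifunction $M:\Omega\rightrightarrows X$ with closed values is *measurable* if $\{\omega:M(\omega)\cap O\ne\emptyset\}\in\mathcal A$ for every open $O$. This is equivalent to measurability of its graph and, for nonempty values, to the existence of a dense sequence of measurable selections [3, Chapter III]. Our integrands are continuous in $x$, so they are *normal* when they are measurable in $\omega$ for each $x$.

**Definition 2.1.** A *representation* of $M$ is a normal integrand $\varphi:\Omega\times X\to[0,\infty)$ with $M(\omega)=\{x:\varphi_\omega(x)=0\}$. It is *equivariant* if, for every $h\in X$,
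$$M(\omega')=M(\omega)-h\quad\Longrightarrow\quad\varphi_{\omega'}=\varphi_\omega(\cdot+h).$$
These conditions, and any convexity or smoothness of $\varphi_\omega$, are required only for $\omega,\omega'$ outside one null set.

A *modulus* is a nondecreasing function $\kappa:[0,\infty)\to[0,\infty)$ with $\kappa(0+)=0$. A $C^k$ function $g$ is of class $C^{k,\kappa}_{\rm loc}$ if every point has a neighborhood on which $\|D^kg(x)-D^kg(y)\|\le L\kappa(\|x-y\|)$ for some $L$. For $\kappa(t)=t^\alpha$ we write $C^{k,\alpha}_{\rm loc}$. For an integrand, the neighborhoods and constants may depend on $\omega$.

As in [1, 8], we fix a nondecreasing convex $C^\infty$ function $\theta$ on $\mathbb R$ that vanishes exactly on $(-\infty,0]$ and has bounded derivatives of every positive order.

For $1<p\le2$, a Banach space is *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. Equivalently, some equivalent norm satisfies
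$$\|x+h\|^p+\|x-h\|^p\le2\|x\|^p+K\|h\|^p\quad\text{for all }x,h.\tag{1}$$
We use three classical results about a Banach space $Y$.

- **(R1)** If $\dim Y=\infty$, then $Y$ contains a $2$-isomorphic copy of $\ell_2^d$ for every $d$ (Dvoretzky; see [5, Chapter 19]).
- **(R2)** $Y$ contains a $2$-isomorphic copy of $\ell_1^d$ for every $d$ if and only if it has no Rademacher type $q>1$. If $Y$ has some type greater than $1$, so does $Y^*$ (Giesy, Pisier; see [5, Chapter 13]).
- **(R3)** If $Y$ carries a nonzero $C^1$ function with bounded support and $(p-1)$-Hölder derivative, then $Y$ is $p$-smoothable (see [6] and [4, Section V.3]).

**Lemma 2.2.** *Let $1<p\le2$, let $|\cdot|\le\|\cdot\|$ be a seminorm, and let $g$ be convex and continuous with $g(x+h)+g(x-h)-2g(x)\le K|h|^p$ for all $x,h$. Then $g$ is $C^1$ and*
$$|\langle Dg(y)-Dg(x),h\rangle|\le4K|y-x|^{p-1}|h|.$$

*Proof.* For $\xi\in\partial g(x)$ we have $0\le g(x+h)-g(x)-\langle\xi,h\rangle\le K|h|^p$. Hence $g$ is differentiable, and
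$$\langle Dg(y)-Dg(x),h\rangle\le g(y+h)-g(y)-\langle Dg(x),h\rangle\le K|y-x+h|^p.$$
Replace $h$ by $\pm th$, divide by $t$, and optimize over $t>0$. ∎

The tangent inequality also shows that, for a differentiable convex function $g$,
$$\sup_{k\in\mathbb N}g(x_0+kv)<\infty\ \text{ for some }x_0\quad\Longrightarrow\quad\langle Dg(x),v\rangle\le0\ \text{ for all }x.\tag{2}$$

**Lemma 2.3.** *Let $g$ be convex and of class $C^{2,\kappa}_{\rm loc}$, let $x,u\in X$, and let $\|e_n\|=1$ and $a_n,s_n>0$. Assume that $g$ vanishes on a ray in each of the directions $a_nu\pm e_n$. If there are $k_n\to\infty$ with $k_ns_n\to0$ and $s_n\kappa(k_ns_n)=o(a_n)$, then*
$$\sup_{|t|\le s_n}|\langle Dg(x+te_n)-Dg(x),e_n\rangle|=o(a_n).$$

*Proof.* Put $q_n(t)=\langle Dg(x+te_n),e_n\rangle$ and $I_n=[-k_ns_n/2,k_ns_n/2]$. By (2), $|\langle Dg,e_n\rangle|\le a_n|\langle Dg,u\rangle|$ everywhere. Thus there is $L$ such that, for large $n$, we have $|q_n|\le La_n$ on $I_n$, and $q_n'$ oscillates by at most $L\kappa(k_ns_n)$ there. The mean value theorem gives
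$$|q_n'|\le\frac{2La_n}{k_ns_n}+L\kappa(k_ns_n)\quad\text{on }I_n.$$
Integrate from $0$ to $t$. ∎

The next lemma is Mazur's construction of basic sequences.

**Lemma 2.4.** *Let $\dim X=\infty$. For each $j\ge1$, let $\mathcal F_j$ be a family of finite-dimensional subspaces with a member inside every closed subspace of finite codimension. Then there are a unit vector $u$ and $E_j\in\mathcal F_j$ such that $\mathbb Ru,E_1,E_2,\dots$ is a Schauder decomposition of its closed span, with coordinate projections of norm at most $4$.*

*Proof.* Given $u,E_1,\dots,E_{j-1}$, choose finitely many norm-one functionals that norm their span within a factor $2$. Take $E_j$ in the common kernel of all functionals chosen so far. The partial sum projections then have norm at most $2$. ∎

A *dyadic martingale* is a finite sequence $0=m_0,\dots,m_N$ with $m_i-m_{i-1}=r_ih_i(r_1,\dots,r_{i-1})$, where the $r_i$ are independent fair signs. Put $m^*=\max_i\|m_i\|$ and $V(m)=\sum_i\mathbb E\|h_i\|^p$. We need a bounded form of Pisier's martingale characterization of smoothability [11], which we prove by his method.

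**Lemma 2.5.** *If $Y$ is not $p$-smoothable and $\varepsilon>0$, there is a dyadic martingale in $Y$ with $m_N$ symmetric, $m^*\le2$, $\mathbb E\|m_N\|\ge1/4$ and $V(m)\le\varepsilon$.*

*Proof.* Assume $\varepsilon\le1/4$. It suffices to find $m$ with $V(m)\le\varepsilon$ and $\mathbb P(m^*>1)>1/2$. Indeed, stop it when it leaves the closed unit ball, or just before a step longer than $1$. The second event has probability at most $V(m)\le1/4$. Then multiply by an independent sign.

Suppose that no such $m$ exists. Let $m$ be any dyadic martingale with $\pi=\mathbb P(m^*>2)>0$. The concatenation of $\lceil1/\pi\rceil$ independent copies leaves the unit ball with probability at least $1-1/e>1/2$. Therefore $\pi\le2V(m)/\varepsilon$. Scaling gives $\mathbb P(m^*>t)\le8V(m)/(\varepsilon t^p)$, so $\mathbb E\|m_N\|\le1+KV(m)$ with $K$ independent of $m$.

The convex $1$-Lipschitz function
$$g(x)=\sup_m\{\mathbb E\|x+m_N\|-KV(m)\}$$
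thus satisfies $\|x\|\le g(x)\le\|x\|+1$. Martingales with first step $\pm h$ show that $g(x+h)+g(x-h)-2g(x)\le2K\|h\|^p$. By Lemma 2.2, a smooth cutoff of $g$ satisfies the hypothesis of (R3), a contradiction. ∎

## 3 Random convex sets as minimizers of equivariant random functions

Given a smoothness class $\mathcal C$, we say that $X$ has property $\mathsf E(\mathcal C)$ if every measurable multifunction with nonempty closed convex values in $X$, on any complete $\sigma$-finite measure space, has an equivariant convex representation of class $\mathcal C$.

**Theorem 3.1.** *Let $X$ be a separable Banach space and $0<\alpha\le1$.*

*(a) $X$ has $\mathsf E(C^{1,\alpha}_{\rm loc})$ if and only if it is $(1+\alpha)$-smoothable.*

*(b) $X$ has $\mathsf E(C^2)$ if and only if it is $2$-smoothable. In that case $D\varphi_\omega$ and $D^2\varphi_\omega$ can be taken bounded and uniformly continuous, uniformly in $\omega$.*

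*(c) If $\dim X<\infty$, then $X$ has $\mathsf E(C^\infty)$, with $\sup_{\omega,x}\|D^k\varphi_\omega(x)\|<\infty$ for every $k\ge1$. If $\dim X=\infty$, then $\mathsf E(C^{2,\kappa}_{\rm loc})$ fails for every modulus $\kappa$. In particular, $\mathsf E(C^3)$ fails.*

*(d) If $X$ contains an isomorphic copy of $\ell_1$, then $\mathsf E(C^1)$ fails.*

*Proof.* Claims 1 and 2 give the representations, and Claims 3–5 give the counterexamples.

**Claim 1:** *The positive assertions in (a) and (c) hold.*

*Proof of Claim 1.* Suppose that the norm satisfies (1) with $p=1+\alpha$. Then $d(\cdot,M(\omega))^p$ is an equivariant convex representation to which Lemma 2.2 applies.

If $\dim X<\infty$, let $g^k_\omega$ be the convolution of $d(\cdot,M(\omega))$ with a smooth probability density supported in the ball of radius $1/k$. Put
$$\varphi_\omega=\sum_{k\ge1}c_k\,\theta(g^k_\omega-1/k).\tag{3}$$
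Since $|g^k_\omega-d(\cdot,M(\omega))|\le1/k$, the zero set is $M(\omega)$. Each derivative of each summand is bounded independently of $\omega$, so it suffices to let $c_k>0$ decrease fast enough.

**Claim 2:** *The positive assertion in (b) holds.*

*Proof of Claim 2.* We first pass to a weaker seminorm, adapted to the law of $M$, in which bounded sets are totally bounded.

We may assume that $\mu$ is a probability and that (1) holds with $p=2$. Then $X$ is reflexive, so $X^*$ is separable. Let $(x_i)$ be dense in $X$, and let $\xi_i(\omega)$ be the derivative of $d(\cdot,M(\omega))^2$ at $x_i$. The maps $\xi_i:\Omega\to X^*$ are measurable. The squared distance is the supremum of its tangents at the points $x_i$. Hence $M(\omega)$ is an intersection of sets of the form $\{\langle\xi_i(\omega),\cdot\rangle\le c\}$.

Choose finite-dimensional subspaces $G_1\subset G_2\subset\dots\subset X^*$ with
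$$\mu\Big(\max_{i\le j}d(\xi_i,G_j)>4^{-j}\Big)\le2^{-j},$$
and define
$$|x|_j=\max\{\langle\zeta,x\rangle:\zeta\in G_j,\ \|\zeta\|\le1\},\qquad|x|^2=\sum_{j\ge1}4^{-j}|x|_j^2.$$
Each $|\cdot|_j$ is the distance to the annihilator of $G_j$. It therefore satisfies (1), and so does $|\cdot|$. Moreover, $|\cdot|\le\|\cdot\|$, and the unit ball $\mathbb B$ of $X$ is totally bounded for $|\cdot|$.

By the Borel–Cantelli lemma, for almost every $\omega$ each $\xi_i(\omega)$ is a sum $\sum_j\zeta_j$ with $\zeta_j\in G_j$ and $\|\zeta_j\|=O(4^{-j})$. Then
$$|\langle\xi_i(\omega),x\rangle|\le|x|\sum_j2^j\|\zeta_j\|.$$
Consequently, $M(\omega)$ is $|\cdot|$-closed for almost every $\omega$. Put
$$g_\omega(x)=\inf\{|x-y|^2+|y-z|:y\in X,\ z\in M(\omega)\}.$$
This integrand is convex, $1$-Lipschitz and equivariant. It is measurable, because the infimum can be taken over a dense sequence of points $y$ and a dense sequence of selections $z$. Its zero set is the $|\cdot|$-closure of $M(\omega)$, and it satisfies the hypothesis of Lemma 2.2 with $p=2$.

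Next we convolve along a sequence of directions, a device from [6]. Let $(v_n)$ be dense in $\mathbb B$, and let $t_n$ be independent variables with a common smooth density $\rho$ supported in $[-1,1]$. Set
$$g^k_\omega(x)=\mathbb E\,g_\omega\Big(x+\frac1k\sum_{n\ge1}2^{-n}t_nv_n\Big).$$
Then $|g^k_\omega-g_\omega|\le1/k$. The function $g^k_\omega$ is still convex, $1$-Lipschitz and equivariant, and Lemma 2.2 applies to it with the same constant.

Fix $k$ and write $\partial_v=\langle Dg^k_\omega(\cdot),v\rangle$. Integration by parts in $t_n$ expresses $\partial_{v_n}$ as an integral of translates of $g_\omega$ against a signed measure of total variation at most $k2^n\|\rho'\|_1$. Thus $D\partial_{v_n}$ exists and is Lipschitz, uniformly in $\omega$.

By Lemma 2.2, $\partial_v-\partial_{v'}$ is $4K|v-v'|$-Lipschitz. Approximating $v\in\mathbb B$ by the $v_n$, we find that every $\partial_v$ is $C^1$ and that
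$$\sup_x\|D\partial_v(x)-D\partial_{v'}(x)\|\le4K|v-v'|.$$
Since $\mathbb B$ is totally bounded for $|\cdot|$, the maps $D\partial_v$, $v\in\mathbb B$, have a common modulus of continuity independent of $\omega$. The bilinear form $(v,h)\mapsto\langle D\partial_v(x),h\rangle$ is therefore bounded by $4K$ and uniformly norm-continuous in $x$. By the mean value theorem it is the derivative of $Dg^k_\omega$. Formula (3) with $c_k=2^{-k}$ gives the required integrand.

**The random sets.** All the counterexamples have the same form. We start from:

- a closed subspace $Y\subset X$ and a unit vector $u\notin Y$;
- bounded projections $Q_n$ on $Y$ with $Q_nQ_k=0$ for $n\ne k$;
- numbers $a_n\in(0,1]$;
- independent random vectors $z_n$, each taking finitely many values in $Q_nY$.

We realize the $z_n$ as the coordinates of a completed product $\Omega$ of finite probability spaces whose points have positive mass. Let $z_n^*\in Y^*$ be a subgradient at $0$ of $y\mapsto\|Q_ny+z_n\|$, chosen as a function of $z_n$. With $b_n=a_n\mathbb E\|z_n\|>0$, assume that
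$$\max_\Omega\|z_n\|\to0,\qquad\sum_nb_n=\infty,\qquad\sum_na_nz_n^*\ \text{ converges weak}^*\text{ almost surely}.\tag{4}$$
Define
$$f_\omega(y)=\sum_na_n\big(\|Q_ny+z_n\|-\|z_n\|\big),\qquad M(\omega)=\{y+tu:y\in Y,\ f_\omega(y)\le t\},$$
with $M(\omega)=X$ on the exceptional null set. The function $f_\omega$ is the sum of the bounded functional $\sum a_nz_n^*$ and a series of nonnegative continuous convex functions. Hence $M(\omega)$ is closed and convex. Almost surely it contains $0$ and not $-u$. The graph of $M$ is measurable.

Put $w_n=z_n+a_n\|z_n\|u$. Direct substitution gives two facts:
$$M(\omega)+w_n\ \text{ does not depend on }z_n,\qquad-\sum_{n\in J}w_n\in M(\omega)\ \text{ for every finite }J.\tag{5}$$

Let $\varphi$ be an equivariant convex $C^1$ representation of $M$. Enlarge the exceptional null set so that it is invariant under changes of finitely many coordinates. Write
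$$\xi(\omega)=D\varphi_\omega(-u),\qquad\lambda=-\langle\xi,u\rangle,\qquad\Delta_n=\mathbb E_n\langle\xi,w_n\rangle,$$
where $\mathbb E_n$ averages over the $n$th coordinate only. If $\omega'$ differs from $\omega$ only in that coordinate, then (5) and equivariance give
$$\xi(\omega')=D\varphi_\omega\big(-u+w_n(\omega')-w_n(\omega)\big).\tag{6}$$
We will see that convexity forces $\xi$ to be correlated with the vectors $z_n$, whereas (6) prevents this when $\varphi$ is too smooth.

**Claim 3:** *Almost surely, $\lambda>0$ and $\limsup_n\Delta_n/b_n\ge0$.*

*Proof of Claim 3.* The tangent inequality at $-u$, evaluated at $0$, gives $\lambda\ge\varphi_\omega(-u)>0$. Evaluated at the points in (5), it gives $-\sum_{n\in J}\langle\xi,w_n\rangle\le\lambda$. Thus $\sum_n\langle\xi,w_n\rangle^-\le\lambda$, and for every $L\in\mathbb N$,
$$\mathbb E\sum_n\mathbb E_n\big[\mathbf 1_{\{\lambda\le L\}}\langle\xi,w_n\rangle^-\big]\le L.$$
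For almost every $\omega$, the series is therefore finite for all $L$. Fix such an $\omega$ and take $L>\lambda(\omega)$. By (4), (6) and continuity of $D\varphi_\omega$, for large $n$ the indicator equals $1$ at every point over which $\mathbb E_n$ averages. Hence $\sum_n\Delta_n(\omega)^-<\infty$. Since $\sum b_n=\infty$, the claim follows.

**Claim 4:** *Assertion (d) and the negative assertion in (c) hold. Moreover, $\mathsf E(C^{1,\alpha}_{\rm loc})$ fails if $X$ has no type greater than $1$.*

*Proof of Claim 4.* We use unit vectors $e_n\in Y$ with biorthogonal functionals $e_n^*\in Y^*$, independent fair signs $\omega_n$, and
$$Q_ny=\langle e_n^*,y\rangle e_n,\qquad z_n=\omega_ns_ne_n,\qquad z_n^*=\omega_ne_n^*.$$
Then $b_n=a_ns_n$, and (6) yields
$$\frac{\Delta_n}{b_n}=\frac{\omega_n}{2a_n}\big\langle D\varphi_\omega(-u)-D\varphi_\omega(-u-2z_n),e_n\big\rangle-\lambda+o(1).$$
This contradicts Claim 3 whenever (4) holds and, almost surely,
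$$\big\langle D\varphi_\omega(-u)-D\varphi_\omega(-u-2z_n),e_n\big\rangle=o(a_n).\tag{7}$$

For (d), let $u,e_1,e_2,\dots$ be equivalent to the unit vector basis of $\ell_1$, and take $a_n=1$ and $s_n=1/n$. Then (4) holds, and (7) follows from continuity of $D\varphi_\omega$.

For the other two assertions, take $r=2$ in the case of (c), and $r=1$ in the case of trivial type. Given integers $d_j$, Lemma 2.4 with (R1) or (R2) provides $u$ and spaces $E_j$ that are $2$-isomorphic to $\ell_r^{d_j}$. Here we use that trivial type passes to subspaces of finite codimension. Let $Y$ be the closed span of the $E_j$.

Each $E_j$ has a basis of unit vectors $(e_n)_{n\in B_j}$ with $\|(t_n)\|_r\le2\|\sum t_ne_n\|$, where the $B_j$ are consecutive intervals of integers. Consequently,
$$\sum_{n\in B_j}|\langle e_n^*,y\rangle|\le8d_j^{1-1/r}\|y\|\qquad(y\in Y).$$
For $n\in B_j$ put
$$a_n=2^{-j}d_j^{1/r-1},\qquad s_n=2^jd_j^{-1/r}.$$
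Then $\sum_na_n|\langle e_n^*,y\rangle|\le8\|y\|$ and $\sum_{n\in B_j}b_n=1$. So (4) holds provided $s_n\to0$.

If $r=1$, take $d_j=2^{j^2}$. Then $s_n^\alpha=o(a_n)$, and (7) holds for every $\varphi_\omega$ of class $C^{1,\alpha}_{\rm loc}$.

If $r=2$, choose $d_j$ so large that $\eta_j=j2^{j+1}d_j^{-1/2}$ satisfies $\eta_j\to0$ and $4^j\kappa(\eta_j)\to0$. The rays from $0$ in the directions $a_nu\pm e_n$ lie in $M(\omega)$, and $s_n/a_n=4^j$. Lemma 2.3, with $2s_n$ in place of $s_n$ and $k_n=j$, gives (7) when $\varphi_\omega$ is of class $C^{2,\kappa}_{\rm loc}$.

**Claim 5:** *If $X$ has a type greater than $1$ and is not $p$-smoothable, where $p=1+\alpha$, then $\mathsf E(C^{1,\alpha}_{\rm loc})$ fails.*

*Proof of Claim 5.* No closed subspace of finite codimension is $p$-smoothable. Lemma 2.4 therefore gives $u$ and spaces $E_n$, each containing a martingale $m^{(n)}$ as in Lemma 2.5 with $V(m^{(n)})\le n^{-2}$. Let $Y$ be the closed span of the $E_n$, and let $Q_n$ be the coordinate projections. Put
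$$a_n=\frac1n,\qquad\rho_n=\frac1{\log(n+1)},$$
and let $z_n$ be distributed as the last term of $\rho_nm^{(n)}$. Then $\|z_n\|\le2\rho_n$ and $b_n\ge\rho_n/(4n)$, which gives the first two conditions in (4).

Choose norming functionals $\zeta(z)$ with $\zeta(-z)=-\zeta(z)$ and $\zeta(0)=0$, and set $z_n^*=\zeta(z_n)\circ Q_n$. These vectors are independent, symmetric and bounded by $4$. By (R2), $Y^*$ has a type $q>1$. Since $\sum a_n^q<\infty$, the series $\sum a_nz_n^*$ converges in $L^q(\Omega,Y^*)$, and hence almost surely by independence. Thus (4) holds.

Suppose that $\varphi$ is of class $C^{1,\alpha}_{\rm loc}$. Fix a nonexceptional $\omega$, write $\lambda=\lambda(\omega)$, and put $\psi_n(x)=\varphi_\omega(x-u-w_n(\omega))$. On the ball $\|x\|\le8\rho_n$, for large $n$, the map $D\psi_n$ is $\alpha$-Hölder with a constant $L$ independent of $n$. Also $\langle D\psi_n,u\rangle=-\lambda+o(1)$ uniformly on this ball.

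Let $z$ have the law of $z_n$, and put $w=z+a_n\|z\|u$. By (6) and convexity,
$$\Delta_n(\omega)=\mathbb E\langle D\psi_n(w),w\rangle\le\mathbb E[\psi_n(2w)-\psi_n(w)]=\mathbb E[\psi_n(2z)-\psi_n(z)]-(\lambda+o(1))b_n.$$
Jensen's inequality gives $\mathbb E\psi_n(z)\ge\psi_n(0)$. Now expand $\psi_n$ at each step of the martingale $2\rho_nm^{(n)}$. The linear terms have mean zero, so
$$\mathbb E\psi_n(2z)-\psi_n(0)\le L(2\rho_n)^pn^{-2}=o(b_n).$$
Hence $\limsup\Delta_n/b_n\le-\lambda$, contradicting Claim 3.

Claims 4 and 5 prove necessity in (a). Since $C^2\subset C^{1,1}_{\rm loc}$, they also prove necessity in (b). ∎

**Remark 3.2.** The obstruction needs measurability and equivariance together. Measurability alone is achieved in [8]. For equivariance alone, choose one set $C$ in each translation class, take a function $g$ given by [1] for it, and assign $g(\cdot+h)$ to $C-h$. This is well defined, because $C=C-h$ implies $g=g(\cdot+h)$ by (2).

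**Remark 3.3.** Weakly compact values cause no obstruction. Let $(x_n^*)$ list the normalized nonzero rational combinations of a sequence in $X^*$ that separates points. A weakly compact convex set is compact in the Hausdorff locally convex topology generated by that sequence. It is therefore strictly separated from each outside point by some $x_n^*$. With $\sigma$ denoting the support function,
$$\sum_n2^{-n}\theta\big(\langle x_n^*,x\rangle-\sigma_{M(\omega)}(x_n^*)\big)$$
is an equivariant convex $C^\infty$ representation.

## 4 Stationary random multifunctions

A random function $F$ on $H$ is *stationary* if $F(\cdot+h)$ and $F$ have the same finite-dimensional distributions for every $h\in H$. A random closed set is stationary if its distance function is. Without convexity, the second derivative in Theorem 3.1(b) is lost, even if additional randomness is allowed.

**Theorem 4.1.** *Let $H$ be a separable Hilbert space.*

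*(a) Every measurable multifunction with closed values in $H$ has an equivariant representation with values in $[0,1]$ and $4$-Lipschitz gradient.*

*(b) If $\dim H=\infty$, there is a stationary random closed set $S$, with $\mathbb P(x\in S)=0$ for every $x$, that has the following property. If $F$ is a stationary random function with $C^2$ paths, on any probability space, then almost every path of $F$ that vanishes on one of the sets $S(\omega)$ vanishes identically. The set $S$ has no stationary $C^2$ representation and no equivariant one.*

*Proof.* Part (a) is the regularization of Lasry and Lions [9]. Put $g=\min\{d(\cdot,M(\omega)),1\}^2$ and
$$\psi(x)=\sup_z\{g(z)-2\|x-z\|^2\}.$$
This is measurable and equivariant. Since $\sqrt g$ is $1$-Lipschitz, $g\le\psi\le\min\{2g,1\}$. The function $\psi+2\|\cdot\|^2$ is convex. Since $g-\|\cdot\|^2$ is concave, so is
$$\psi(x)-2\|x\|^2=\sup_z\{g(z)-\|z\|^2-\|z-2x\|^2\}.$$
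Hence $\psi$ has $4$-Lipschitz gradient.

For (b), identify $H$ with $\ell_2$. Partition the indices into sets $I_m$, $m\ge1$, and partition $I_m$ into $m$ *blocks* of $m$ indices each. Give each block $B\subset I_m$ the weight $\nu(B)=1/m$, and write $\nu(J)$ for the total weight of a family $J$ of blocks.

Let the $\omega_n$ be independent, with $\omega_n$ uniform on $\mathbb R/\frac1m\mathbb Z$ for $n\in I_m$. For a block $B\subset I_m$, put
$$L_B(\omega)=\{x:x_n+\omega_n\in\tfrac1m\mathbb Z\ \text{ for all }n\in B\},$$
and define
$$S(\omega)=\operatorname{cl}\Big\{x:\sum_B\nu(B)\mathbf 1_{L_B(\omega)}(x)\ge1\Big\}.$$
The measurable projection theorem shows that $S$ is measurable for the completed product measure. The shifts $\omega\mapsto\omega+h$ preserve this measure, and $S(\omega+h)=S(\omega)-h$. Thus $S$ is stationary, and so is every equivariant representation of it.

**Claim 1:** *Almost surely, $0\notin S(\omega)$.*

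*Proof of Claim 1.* For $B\subset I_m$, the ratio $d(0,L_B)^2/\nu(B)$ is an average of $m$ independent variables in $[0,1/4]$ with mean $1/12$. It is almost surely positive. By Hoeffding's inequality it is below $1/16$ with probability at most $e^{-m/72}$. By the Borel–Cantelli lemma, these ratios almost surely have a lower bound $c(\omega)>0$. Then $\|x\|^2\ge c(\omega)$ on $S(\omega)$.

**Claim 2:** *Let $F$ be stationary with $C^2$ paths, and put $T_m(x)=m^{-2}\sum_{n\in I_m}|\partial_n^2F(x)|$. Almost surely, $\liminf_mT_m(x)=0$ for all $x\in H$.*

*Proof of Claim 2.* Since $\nabla F(0)\in\ell_2$, we have $\partial_nF(0)\to0$. By stationarity, $\partial_nF(re_n)\to0$ in probability for each $r>0$. Furthermore,
$$|\partial_n^2F(0)|\le\frac{|\partial_nF(re_n)-\partial_nF(0)|}r+\sup_{\|h\|\le r}\|D^2F(h)-D^2F(0)\|.$$
Letting $n\to\infty$ and then $r\to0$ shows that $\partial_n^2F(0)\to0$ in probability. These variables are all bounded by $\|D^2F(0)\|$, so truncation shows that $T_m(0)\to0$ in probability too.

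By stationarity and a diagonal argument, a subsequence of $(T_m)$ tends to zero almost surely on a countable dense set. The inequality $|T_m(x)-T_m(y)|\le\|D^2F(x)-D^2F(y)\|$ extends this to all of $H$.

**Claim 3:** *If a $C^2$ function $F$ satisfies $\liminf_mT_m=0$ everywhere and vanishes on some $S(\omega)$, then $F=0$.*

*Proof of Claim 3.* We use an exhaustion argument of the kind used for bump functions in [2]. Fix $x\in H$ and $\varepsilon>0$. Consider the pairs $(J,v)$, where $J$ is a family of blocks with $\nu(J)\le2$ and $v\in H$ is supported on these blocks, such that:

- $|v_n|\le1/m$ for $n\in I_m$;
- $x+v\in L_B(\omega)$ for every $B\in J$;
- $F(x+v)\ge F(x)-\varepsilon\nu(J)$.

The pair $(\emptyset,0)$ qualifies. Say that $(J',v')$ extends $(J,v)$ if $J\subset J'$ and $v'=v$ on the blocks of $J$. In that case $\|v'-v\|^2\le\nu(J'\setminus J)$. By continuity, every chain has an upper bound. Let $(J,v)$ be maximal and put $y=x+v$.

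Suppose that $\nu(J)<1$. For large $m$, at least half of the blocks in $I_m$ lie outside $J$. One of these, say $B$, satisfies $\sum_{n\in B}|\partial_n^2F(y)|\le2mT_m(y)$.

Random rounding gives a vector $\eta$ supported on $B$, with independent centered coordinates bounded by $1/m$, such that $y+\eta\in L_B(\omega)$. Since $\|\eta\|^2\le1/m$, Taylor's formula yields
$$\mathbb EF(y+\eta)\ge F(y)-\frac{T_m(y)+o(1)}m.$$
For a suitable $m$, some value of $\eta$ therefore makes $(J\cup\{B\},v+\eta)$ a proper extension. This contradicts maximality.

Thus $\nu(J)\ge1$, so $y\in S(\omega)$ and $F(x)\le2\varepsilon$. Letting $\varepsilon\to0$ and applying the same argument to $-F$ proves the claim. The three claims give (b). ∎

We now turn to the setting of [8, Theorem 3.2]. There $M:\Omega\times H\rightrightarrows X$ has convex values, $\omega\mapsto\operatorname{gph}M_\omega$ is measurable with closed values, and each $M_\omega$ is pseudo-norm-weak upper semicontinuous. The last condition says that $x\mapsto\sigma_{M_\omega(x)}(y^*)$ is upper semicontinuous for every $y^*\in X^*$.

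**Corollary 4.2.** *If such an $M$ has weakly compact values, then $\operatorname{gph}M_\omega$ has a representation of class $C^{1,1}_{\rm loc}$ that is convex in $y\in X$ and equivariant under translations of $H$. If $\dim H=\infty$, this class cannot be replaced by $C^2$, even for $X=\mathbb R$ and values in $[0,1]$.*

*Proof.* Let $(y_n^*,c_n)$ list all pairs consisting of a functional from Remark 3.3 and a rational number. The multifunctions
$$S_n(\omega)=\operatorname{cl}\{x:\langle y_n^*,y\rangle>c_n\text{ for some }y\in M_\omega(x)\}$$
are measurable. Let $\psi^n$ be their representations from Theorem 4.1(a), and set
$$\varphi_\omega(x,y)=\sum_n\frac{2^{-n}}{1+|c_n|}\,\psi^n_\omega(x)\,\theta(\langle y_n^*,y\rangle-c_n).$$
This integrand has the stated smoothness, convexity and equivariance, and it vanishes on the graph. If $y\notin M_\omega(x)$, then $\sigma_{M_\omega(x)}(y_n^*)<c_n<\langle y_n^*,y\rangle$ for some $n$. Upper semicontinuity gives $x\notin S_n(\omega)$, so $\varphi_\omega(x,y)>0$.

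For the last assertion, let $M_\omega(x)=[0,1]$ for $x\in S(\omega)$ and $M_\omega(x)=\{0\}$ otherwise. This multifunction satisfies the hypotheses. An equivariant $C^2$ representation $\varphi$ of its graph would give the stationary $C^2$ representation $\varphi_\omega(\cdot,1)$ of $S$. ∎

## 5 An example in Wiener space

Let $\gamma$ be the completed standard Gaussian measure on sequences $\omega=(\omega_0,\omega_1,\dots)$, and let $H=\ell_2$ be its Cameron–Martin space. A convex Borel set $A$ of sequences defines the multifunction
$$M_A(\omega)=\{h\in H:\omega+h\in A\}.$$
Its natural representations have the form $\varphi_\omega(h)=F(\omega+h)$. Convexity along $H$ is studied by Feyel and Üstünel [7]. The same threshold appears in this setting.

**Theorem 5.1.** *Let $A$ be a convex Borel set such that $M_A(\omega)$ is closed for almost every $\omega$. There is a measurable $F\ge0$ such that, for almost every $\omega$, the function $h\mapsto F(\omega+h)$ is convex, of class $C^2$, and has zero set $M_A(\omega)$. For every modulus $\kappa$ there is such a set $A$, with $0<\gamma(A)<1$, for which $C^2$ cannot be replaced by $C^{2,\kappa}_{\rm loc}$.*

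*Proof.* The set on which $M_A(\omega)$ is nonempty and closed is measurable and $H$-invariant. On it, apply Claim 2 in the proof of Theorem 3.1, whose formula is equivariant at every $\omega$, and set $F(\omega)=\varphi_\omega(0)$. Put $F=1$ elsewhere. This proves the first assertion.

For the example, choose $\tau_j\ge2^j$ with $2^j\kappa(4j/\tau_j)\to0$, and put $\pi_j=\gamma(\omega_1>\tau_j)$. Partition $\{1,2,\dots\}$ into consecutive intervals $B_j$ with
$$2^j\tau_j^2\le|B_j|\pi_j\le2^{j+1}\tau_j^2.$$
For $n\in B_j$, set $t_n=\tau_j$, $a_n=2^{-j}/\tau_j$ and $W_n=\{1/t_n\le\omega_n-t_n\le2/t_n\}$. Elementary Gaussian estimates give $\mathbb E[((\omega_n-t_n)^+)^2]\le2\pi_j$ and $\gamma(W_n)\ge e^{-4}\pi_j$. Hence
$$\sum_na_n^2\,\gamma(\omega_n>t_n)<\infty,\qquad\sum_n\frac{a_n}{t_n}\gamma(W_n)=\infty.\tag{8}$$
Define the convex Borel set $A=\{\omega:f(\omega)\le\omega_0\}$, where
$$f(\omega)=\limsup_N\sum_{n=1}^Na_n\big[(\omega_n-t_n)^+-\mathbb E(\omega_n-t_n)^+\big].$$
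By (8), almost surely the series converges and $\zeta=(a_n\mathbf 1_{\{\omega_n>t_n\}})_n\in\ell_2$. For such $\omega$, the function $h\mapsto f(\omega+h)-f(\omega)-\langle\zeta,h\rangle$ is a series of nonnegative continuous convex functions. Thus $M_A(\omega)$ is closed. Independence of $f$ and $\omega_0$ gives $0<\gamma(A)<1$.

Suppose that a function $F$ of class $C^{2,\kappa}_{\rm loc}$ along $H$ has the stated properties. Put $\lambda=-\partial_0F$, $\delta=f-\omega_0$ and
$$\beta_n=\lambda a_n(\omega_n-t_n)^+-(\omega_n-t_n)\,\partial_nF.$$
For every finite $J$, the set $M_A(\omega)$ contains
$$\sum_{n\in J}(t_n-\omega_n)e_n+\Big(\delta-\sum_{n\in J}a_n(\omega_n-t_n)^+\Big)e_0.$$
The tangent inequality gives $\sum_n\beta_n^+\le\lambda\delta$ almost surely. It also gives $\lambda>0$ almost surely outside $A$.

Let $R_n$ replace $\omega_n$ by $2t_n-\omega_n$. On $W_n$ this reflection increases the Gaussian density, so $\mathbb E[\mathbf 1_{W_n}G\circ R_n]\le\mathbb EG$ for measurable $G\ge0$. With $G_n=\mathbf 1_{\{\lambda\delta\le L\}}\beta_n^+$, we obtain
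$$\mathbb E\sum_n\mathbf 1_{W_n}(G_n+G_n\circ R_n)\le2L\qquad(L\in\mathbb N).\tag{9}$$

Fix a nonexceptional $\omega\notin A$, and let $n\to\infty$ through indices with $\omega\in W_n$. Then $(\lambda\delta)(R_n\omega)\to(\lambda\delta)(\omega)$. The set $M_A(\omega)$ contains rays in the directions $a_ne_0\pm e_n$. Lemma 2.3, with $s_n=4/t_n$ and $k_n=j$, therefore gives
$$\beta_n(\omega)+\beta_n(R_n\omega)=(\omega_n-t_n)\,a_n\big(\lambda(\omega)+o(1)\big).$$
Taking $L>(\lambda\delta)(\omega)$ in (9), we conclude that $\sum_n\mathbf 1_{W_n}a_n/t_n<\infty$ almost surely outside $A$. But the terms are independent, nonnegative and bounded by $1$, and their means have infinite sum by (8). The series therefore diverges almost surely, a contradiction. ∎

## 6 Concluding remarks

The $C^\infty$ convex representation of [8] can always be made equivariant precisely when the space is finite-dimensional. In infinite-dimensional Hilbert space the optimal class is $C^{1,1}$ for closed values and $C^2$ for convex values and convex integrands. In the convex case the second derivative can be uniformly continuous, but its modulus cannot be prescribed independently of the multifunction.

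Theorem 3.1 does not characterize $\mathsf E(C^1)$. This property fails when $X$ contains $\ell_1$. It holds when $X^*$ is separable, since the squared distance for a norm with locally uniformly rotund dual is $C^1$ (see the introduction of [1]). We do not know whether it holds for the remaining spaces, such as the James tree space.
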